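# Two random solves certify non-stagnation of minimal residual methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual way to exclude stagnation of GMRES is to exhibit a polynomial $q$ with $q(0)=0$ such that $q(A)$ has a definite symmetric part. We prove a condition of a different kind, valid in exact arithmetic for every real nonsingular matrix $A$. Run $k$ steps of GMRES on one system with $A$ and on one with $A^T$, each right-hand side having independent Gaussian entries of unit variance. Outside an event of probability $\delta$, the following holds. If both residual norms are below a threshold that is inverse polynomial in $k/\delta$, then such a $q$ exists with degree at most $40k(k+1)$, and GMRES with this restart length converges for every right-hand side. Neither the threshold nor the degree depends on the order, the conditioning, or the nonnormality of $A$. The degree is optimal up to a constant factor, and the solve with $A^T$ cannot in general be omitted.

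## 1. Introduction

Let $A$ be a real nonsingular matrix of order $n$, and let $\mathcal P_k$ be the set of real polynomials $p$ of degree at most $k$ with $p(0)=1$. From an initial residual $v$, a minimal residual method such as GMRES [17] produces after $k$ steps a residual $r_k(A,v)$ with
$$\|r_k(A,v)\|=\min_{p\in\mathcal P_k}\|p(A)v\|.$$
The method stagnates for $k$ steps if this norm equals $\|v\|$, that is, if $v^TA^jv=0$ for $j=1,\dots,k$. The restarted method GMRES($k$) then never makes progress.

Elman [4] excluded stagnation when $\mathcal H(A)=(A+A^T)/2$ is definite. Grcar [9] showed that GMRES($k$) converges for every $v$ if $\mathcal H(q(A))$ is definite for some $q$ of degree at most $k$ with $q(0)=0$. Simoncini and Szyld [18] turned this into checkable conditions for $q(z)=z^2$ and $q(z)=z^4$. They also observed that other polynomials may succeed where these fail, but seem hard to find.

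This raises the question of how one can tell that a suitable polynomial exists without finding it. One would like to run GMRES on a sample right-hand side and draw a conclusion about all the others. Taken literally, this fails: GMRES may converge in two steps for most right-hand sides and stagnate for $n-1$ steps on a particular one (Example 4.5).

In this paper we show that one more sample, for the transposed matrix, repairs the argument. Let $b$ and $\tilde b$ each have independent Gaussian entries of unit variance, and put
$$\omega_k=(2k/\delta)^{C}\max\{\|r_k(A,b)\|,\ \|r_k(A^T,\tilde b)\|\},\tag{1.1}$$
where $C$ is an absolute constant. We prove that, with probability at least $1-\delta$, for every $k$ with $\omega_k<1$ there is a polynomial
$$p\in\mathcal P_m,\qquad m=40k(k+1),\qquad\text{with}\qquad \|p(A)\|_F\le\omega_k^{\,m/k}.\tag{1.2}$$
Then $q=1-p$ satisfies Grcar's condition. For every initial residual, GMRES($m$) gains on average at least a factor $\omega_k$ per $k$ steps.

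Thus the typical behavior of GMRES for $A$ and $A^T$ controls its worst behavior, with no assumption on $A$ beyond nonsingularity. The quadratic growth of $m$ is necessary: both sample residuals can be arbitrarily small while GMRES stagnates for $k\lfloor k/2\rfloor-1$ steps on another vector. We do not compute $C$, and the value given by the proof would be too pessimistic for numerical use.

Section 2 reviews related work and proves a lemma on rational functions of Gaussian variables. Section 3 contains the new condition and its proof. In section 4 we discuss when the condition is met and show that it is sharp.

All data are real and arithmetic is exact. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. A *Gaussian vector* has independent normal entries of variance one and arbitrary means. It is *standard* if the means are zero.

## 2. Preliminary and related results

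Sufficient conditions of Grcar's type are given in [9], [18], [21]. Complete stagnation is analyzed in [16], [20], and every nonincreasing residual curve is known to occur for some matrix and right-hand side [11].

Grcar's condition holds in degree $k$ exactly when the ideal GMRES value $\min_{p\in\mathcal P_k}\|p(A)\|$ of Greenbaum and Trefethen [12] is less than one. For normal matrices this value is attained by some right-hand side [10], [13]. In general it is not [5], and the ratio of the two quantities can be arbitrarily large [19]; see also [6], [7]. These results concern the worst right-hand side. A random right-hand side is compared with the worst one in [2], for a class of random matrices. We know of no published bound on the worst case in terms of random solves that is uniform over all nonsingular matrices.

We shall use
$$\varphi_m(A)=\min_{p\in\mathcal P_m}\|p(A)\|_F,$$
which is an upper bound for the ideal GMRES value. For a *fixed* $p$, estimating the size of $p(A)$ from $p(A)b$ is classical; cf. [3]. That argument does not apply here, because the GMRES polynomial is fitted to $b$.

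If $r_k(A,v)=0$ for all $v$ in a set of positive measure, then the minimal polynomial of $A$ has degree at most $k$. This is an elementary form of Kaplansky's theorem on locally algebraic operators [15], and (1.2) may be read as a stable version of it. From the theory of locally linearly dependent operators and of matrix spaces of bounded rank [1], [8], we borrow the idea of perturbing a linear relation at a generic point.

The next lemma makes "generic" quantitative. A *rational map of degree at most* $\Delta$ is a quotient $f=g/h$, where $g$ is a polynomial map between Euclidean spaces, $h$ is a nonzero scalar polynomial, and both have total degree at most $\Delta$. We write $Df[y]$ for its derivative in the direction $y$. For scalar polynomials, an estimate of this kind and the rotation argument below are due to Kane [14].

**LEMMA 2.1.** *Let $f$ be a rational map of degree at most $\Delta\ge1$, let $\theta$ be a Gaussian vector, and let $0<\tau<1$. With probability at least $1-12\tau$,*
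$$\|Df(\theta)\|_F\le 10\,\Delta^2\tau^{-4}\,\|f(\theta)\|.$$

*Proof.* After a translation, $\theta$ is standard. By the quotient rule, it suffices to show that a polynomial map $g$ of degree at most $\Delta$ satisfies $\|Dg(\theta)\|_F\le5\Delta^2\tau^{-4}\|g(\theta)\|$ with probability at least $1-6\tau$.

For a matrix $L$ with $\|L\|_F=1$ and a standard Gaussian $y$,
$$\Pr(\|Ly\|\le\tau)\le e^{1/2}\,\mathbb E\,e^{-\|Ly\|^2/(2\tau^2)}\le e^{1/2}(1+\tau^{-2})^{-1/2}\le2\tau .$$
Let $\theta'$ and $y$ be standard Gaussian vectors in the domain and the target of $g$, independent of each other and of $\theta$. Put $G=y^Tg$. Two applications of the last bound, together with Chebyshev's inequality, give
$$\tau^2\|Dg(\theta)\|_F\le|DG(\theta)[\theta']|,\qquad |G(\theta)|\le\tau^{-1}\|g(\theta)\|\tag{2.1}$$
with probability at least $1-5\tau$.

The function $\gamma(s)=G(\theta\cos s+\theta'\sin s)$ is $e^{-i\Delta s}$ times a polynomial in $e^{is}$ of degree at most $2\Delta$. If this polynomial is nonzero, with roots $z_j$, then
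$$|\gamma'(s)|\le\Big(\Delta+\sum_j|e^{is}-z_j|^{-1}\Big)|\gamma(s)|.$$
The points within $\tau/(2\Delta)$ of a root make up at most a fraction $\tau$ of the circle. At all other points, $|\gamma'|\le5\Delta^2\tau^{-1}|\gamma|$. This inequality also holds if $\gamma\equiv0$.

The law of $(\theta,\theta')$ is invariant under rotation of the pair, so the inequality has the same probability at every $s$. It therefore holds at $s=0$ with probability at least $1-\tau$. Combining it with (2.1) proves the claim. □

## 3. The new condition

**THEOREM 3.1.** *There is an absolute constant $C$ with the following property. Let $A$ be real and nonsingular, let $b,\tilde b$ be Gaussian vectors, not necessarily independent of each other, and let $0<\delta<1$. Define $\omega_k$ by (1.1). With probability at least $1-\delta$, for every $k\ge1$,*
$$\omega_k<1\quad\Longrightarrow\quad\varphi_m(A)\le\omega_k^{\,40(k+1)},\qquad m=40k(k+1).$$
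*When $\omega_k<1$ and this bound holds, $\mathcal H(q(A))$ is positive definite for some $q$ of degree at most $m$ with $q(0)=0$, and each cycle of GMRES($m$) multiplies the norm of any residual by at most $\omega_k^{40(k+1)}$.*

The last sentence follows by taking $q=1-p$, where $p$ attains $\varphi_m(A)$. We deduce the rest from a statement about distributions.

**PROPOSITION 3.2.** *There is an absolute constant $C_0$ with the following property. Let $A,b,\tilde b$ be as above, and let $k\ge1$, $\varepsilon>0$, $0<\delta\le1$. If each of the events $\|r_k(A,b)\|\le\varepsilon$ and $\|r_k(A^T,\tilde b)\|\le\varepsilon$ has probability at least $\delta$, then*
$$\min\{1,\varphi_{40k(k+1)}(A)\}\le\big((2k/\delta)^{C_0}\varepsilon\big)^{40(k+1)}.\tag{3.1}$$

*Proof of Theorem 3.1.* Put $\delta_k=\delta/(2k^2)$. Let $\varepsilon_k\ge0$ be the value of $\varepsilon$ that gives equality in (3.1) with $\delta_k$ in place of $\delta$. For each positive $\varepsilon<\varepsilon_k$, one of the two events has probability less than $\delta_k$. Hence both residual norms are below $\varepsilon_k$ with probability at most $\delta_k$. Since $\sum_k\delta_k\le\delta$ and $2k/\delta_k\le(2k/\delta)^3$, the theorem follows with $C=3C_0$. □

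The rest of this section proves Proposition 3.2. By differentiating the GMRES polynomial with respect to the right-hand side, we obtain polynomials that are large at the origin and whose values at $A$ are controlled except in $k+1$ directions. We then combine $O(k)$ of them to eliminate the exceptional directions.

If the minimal polynomial of $A$ has degree at most $k$, then $\varphi_k(A)=0$. We assume otherwise. The $k$th GMRES polynomial, for $A$ or for $A^T$, is then unique for almost every initial residual. By the normal equations, it is a rational map of that residual, of degree $O(k)$.

Put $N=10(k+1)$, $M_1=M_2=A$ and $M_3=M_4=A^T$. Our variables are
$$\theta=(v_1,v_2,v_3,v_4,x,t),\qquad v_i,x\in\mathbb R^n,\quad t=(t_{aa'})_{0\le a,a'\le N}.$$
Let $p_i$ be $\varepsilon^{-1}$ times the $k$th GMRES polynomial of $(M_i,v_i)$, and let
$$w_i=p_i(M_i)v_i,\qquad\mathcal K_i=\operatorname{span}\{v_i,M_iv_i,\dots,M_i^kv_i\}.$$
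The projector onto a span of rational vectors means $Z(Z^TZ)^{-1}Z^T$, where the columns of $Z$ form a maximal subset that is independent over the field of rational functions of $\theta$. Let $P_i$ be the projector onto $\mathcal K_i^\perp$.

Let $\mathcal F$ be the finite list of all rational maps of $\theta$ named in the construction, with the two components of a pair listed separately. As values of these maps, matrices carry the Frobenius norm, and polynomials carry the Euclidean norm $|\cdot|$ of their coefficients. Given $\Lambda\ge1$, call a point $\theta$ *good* if:

* **(G1)** $\|w_i\|\le1$ for $i=1,\dots,4$.
* **(G2)** Each $f\in\mathcal F$ is defined at $\theta$, is nonzero there unless $f\equiv0$, and satisfies $\|Df(\theta)\|_F\le\Lambda\|f(\theta)\|$.
* **(G3)** $\|t\|_F\le\Lambda$ and $\|\tilde x\|\le\Lambda$. Here $\tilde x$ is the orthogonal projection of $x$ onto a subspace, specified below, that has dimension at most $4N$ and does not depend on $x$.

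The construction does not depend on $\Lambda$. The identities that we differentiate hold between rational maps, and all estimates are taken at a good point. A quantity is *moderate* if its norm is at most $(N\Lambda)^{cN}$ for an absolute constant $c$. For matrices this refers to the spectral norm unless stated otherwise. Sums of $N^{O(1)}$ moderate terms and products of a fixed number of moderate factors are moderate.

Fix $i$ and drop it from the notation. Let $E$ be the Jacobian matrix of $w$ with respect to $v$. Let $\partial$ denote differentiation with respect to $v$ in the direction $w$, so that $\partial v=w$. By (G1) and (G2),
$$\|E\|_F\le\Lambda,\qquad\|\partial f\|\le\Lambda\|f\|\quad(f\in\mathcal F).$$
For polynomial-valued $F$ and vector-valued $u$, define
$$\nabla F=pF-\partial F,\qquad\nabla u=p(M)u-\partial u,\qquad F_j=\nabla^j1\quad(0\le j\le N).$$
These operators satisfy
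$$\nabla(F(M)u)=(\nabla F)(M)u-F(M)\partial u.\tag{3.2}$$

**LEMMA 3.3.** *The polynomial $F_j$ depends only on $v$, has degree at most $jk$, and satisfies $F_j(0)=\varepsilon^{-j}$. Moreover $P\,F_j(M)=P\,E_j$, where $E_0=I$ and $\|E_j\|_F\le(2\Lambda)^j$ for $j\ge1$.*

*Proof.* The first assertions follow by induction, because $p(0)=\varepsilon^{-1}$ is constant.

Differentiating $w=p(M)v$ with respect to $v$ in a direction $e$ gives
$$p(M)e=Ee-(Dp[e])(M)v.$$
If $s$ takes values in the polynomials of degree at most $k$, then $\nabla(s(M)v)=-(\partial s)(M)v$, because $p(M)s(M)v=s(M)w$. Hence
$$\nabla\big(e+s(M)v\big)=(Ee-\partial e)-\big(\partial s+Dp[e]\big)(M)v.\tag{3.3}$$
The polynomial in the last term again has degree at most $k$.

For a constant vector $y$, (3.2) gives $F_j(M)y=\nabla^jy$. By (3.3), this vector lies in $E_jy+\mathcal K$, where $E_{j+1}=EE_j-\partial E_j$. Finally, $E_1=E$, and $\|E_{j+1}\|_F\le2\Lambda\|E_j\|_F$ for $j\ge1$. □

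Restore the index $i$, and put $T_{i,a}=F_{i,a}(A)$. These matrices commute. By Lemma 3.3 and transposition,
$$P_iT_{i,a}\quad(i=1,2)\qquad\text{and}\qquad T_{j,a}P_j\quad(j=3,4)\qquad\text{are moderate.}\tag{3.4}$$

We next control products of four factors. For $i\in\{1,2\}$ and $j\in\{3,4\}$, write $i'=3-i$, $j'=7-j$, and
$$X_{ij}=\sum_{a,a'}t_{aa'}\,T_{i',a}T_{j',a'}.$$
This matrix depends on neither $v_i$ nor $v_j$. For $l=1,\dots,4$, let $\mathcal L_l$ be the sum of the three Krylov spaces other than $\mathcal K_l$, and let $R_l$ be the projector onto $\mathcal L_l^\perp$. Let $\pi_i$ and $\pi_j$ be the projectors onto
$$\mathcal L_i+X_{i3}^T\mathcal L_i+X_{i4}^T\mathcal L_i\quad(i=1,2),\qquad\mathcal L_j+X_{1j}\mathcal L_j+X_{2j}\mathcal L_j\quad(j=3,4),$$
and put $Q_l=I-\pi_l$. By construction,
$$\operatorname{rank}\pi_l\le9(k+1),\qquad\pi_l\text{ depends on neither }v_l\text{ nor }x.\tag{3.5}$$
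The subspace in (G3) is the sum of the ranges of $\pi_1,\dots,\pi_4$. In particular, $\pi_l\tilde x=\pi_lx$.

**LEMMA 3.4.** *For $i\in\{1,2\}$, $j\in\{3,4\}$ and $0\le a_1,\dots,a_4\le N$, the matrix $Q_jT_{1,a_1}T_{2,a_2}T_{3,a_3}T_{4,a_4}Q_i$ is moderate.*

*Proof.* Put $X=X_{ij}$, $Y=T_{i',a_{i'}}T_{j',a_{j'}}$ and $Z=T_{i,a_i}T_{j,a_j}$. We must bound $Q_jZYQ_i$.

We have $R_l=R_lP_{l'}=P_{l'}R_l$ whenever $l'\ne l$. By (3.4) and (G3), the matrix $R_jZR_i$ is therefore moderate, and so are $R_lXR_l$ and $R_lYR_l$ for $l\in\{i,j\}$. The definition of the projectors gives $Q_l=R_lQ_l=Q_lR_l$ and
$$XQ_i=R_iXR_iQ_i,\qquad Q_jX=Q_jR_jXR_j.\tag{3.6}$$

Differentiate the first identity in (3.6) with respect to the entry of $t$ that multiplies $Y$, and call $\dot Q$ the derivative of $Q_i$. Since $R_i$ does not depend on $t$, we have $\dot Q=R_i\dot Q$. By (G2), $\|\dot Q\|\le\Lambda\|\pi_i\|_F\le\Lambda\sqrt N$. We obtain
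$$YQ_i=R_iB-XR_i\dot Q,\qquad B=R_iYR_iQ_i+R_iXR_i\dot Q,$$
and $B$ is moderate. Using $ZX=XZ$ and the second identity in (3.6),
$$Q_jZYQ_i=Q_j(R_jZR_i)B-Q_j(R_jXR_j)(R_jZR_i)\dot Q.$$
Every factor on the right is moderate. □

Lemma 3.4 applies to vectors in the ranges of the $Q_l$. The next lemma will reduce arbitrary vectors to these. Say that a vector is *of type $i$* if it equals $\sum_{a=0}^NF_{i,a}(M_i)y_a$ with moderate vectors $y_a$ in the range of $Q_i$.

**LEMMA 3.5.** *For each $i$ there is a polynomial $\Phi_i=\sum_{j=0}^Nc_jF_{i,j}$, with $c_N=1$ and $|c_j|\le(9N\Lambda)^{N-j}$, such that:*

1. *The vector $\Phi_i(M_i)\tilde x$ is of type $i$.*
2. *For every unit vector $y$, there is a linear combination $\Psi$ of $F_{i,0},\dots,F_{i,N}$ with moderate coefficients such that $\Phi_i(M_i)y+\Psi(M_i)\tilde x$ is of type $i$.*

*Proof.* Drop the index $i$. Consider pairs $\xi=(e,s)$ of rational maps, with $e=\pi e$ and with $s$ a polynomial of degree at most $k$. They form a space of dimension at most $N$ over the field of rational functions. Give it the inner product with $\|\xi\|^2=\|e\|^2+|s|^2/|p|^2$, and define
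$$\iota\xi=e+s(M)v,\qquad\widetilde\nabla\xi=(\pi Ee-\partial e,\ -\partial s-Dp[e]).$$
By (3.5), $\partial\pi=0$, so $\widetilde\nabla$ maps this space into itself. For scalar $c$ we have $\widetilde\nabla(c\xi)=c\widetilde\nabla\xi-(\partial c)\xi$. Identity (3.3) becomes
$$\nabla\iota\xi=\iota\widetilde\nabla\xi+QEe.\tag{3.7}$$
Put $\xi_j=(e_j,s_j)=\widetilde\nabla^j(\pi x,0)$ for $0\le j\le N$.

*Step 1: a linear relation among the $\xi_j$.* We run the Arnoldi process for $\widetilde\nabla$. Let $\nu\le N$ be the first index for which $\xi_0,\dots,\xi_\nu$ are dependent over the field of rational functions. Gram–Schmidt orthogonalization without normalization gives
$$\zeta_l=\sum_{j\le l}c_{lj}\xi_j,\qquad c_{ll}=1\qquad(l\le\nu),$$
with $\zeta_l\ne0$ for $l<\nu$ and $\zeta_\nu=0$. For $l<\nu$ there is an orthogonal expansion
$$\widetilde\nabla\zeta_l=\zeta_{l+1}+\sum_{a\le l}h_{al}\zeta_a.$$
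Set $c_{lj}=0$ outside $0\le j\le l$. Comparison of coefficients yields
$$c_{l+1,j}=c_{l,j-1}-\partial c_{lj}-\sum_{a=j}^lh_{al}c_{aj}.\tag{3.8}$$
For $\nu\le l<N$, define $c_{l+1,j}$ by (3.8) with $h_{al}=0$. This amounts to applying $\widetilde\nabla$ to the relation $\sum_jc_{lj}\xi_j=0$. Thus $c_j:=c_{Nj}$ satisfies
$$\sum_{j=0}^Nc_j\xi_j=0,\qquad c_N=1.\tag{3.9}$$

*Step 2: the size of the coefficients.* If $\zeta_l=(e,s)$, then (G1) and (G2) give
$$\|\pi Ee-\partial e\|\le2\Lambda\|e\|,\qquad|\partial s+Dp[e]|\le\Lambda|s|+\Lambda|p|\,\|e\|.$$
Hence $\|\widetilde\nabla\zeta_l\|\le3\Lambda\|\zeta_l\|$. By orthogonality, $\|\zeta_{l+1}\|$ and $|h_{al}|\,\|\zeta_a\|$ are at most $3\Lambda\|\zeta_l\|$. Since $\zeta_a$ is nonzero at a good point for $a<\nu$, it follows that $|h_{al}|\le(3\Lambda)^{l+1-a}$.

Let $\alpha_d=(3\Lambda)^{-d}\max_l|c_{l,l-d}|$, so that $\alpha_0=1$. For $d=l+1-j\ge1$, (3.8) gives
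$$|c_{l+1,j}-c_{l,j-1}|\le2(3\Lambda)^d(\alpha_0+\dots+\alpha_{d-1}).$$
Summing at most $N$ such differences along a diagonal, we find $\alpha_d\le2N(\alpha_0+\dots+\alpha_{d-1})$. By induction, $\alpha_d\le(3N)^d$. This is the stated bound on $c_j$.

*Step 3: return to the matrix $M$.* Since $\partial(\pi x)=0$, we have $F_j(M)\pi x=\nabla^j(\pi x)$. Induction with (3.2) and (3.7) gives
$$F_j(M)\pi x=\iota\xi_j+\sum_{a=0}^NF_a(M)u_{ja},$$
where $u_{0a}=0$ and
$$u_{j+1,0}=QEe_j-\partial u_{j0},\qquad u_{j+1,a}=u_{j,a-1}-\partial u_{ja}\quad(a\ge1).$$
The $u_{ja}$ vanish for $a\ge j$, and they lie in the range of $Q$ because $\partial Q=0$. The quantity $\|e_j\|+\sum_a\|u_{ja}\|$ is at most $\Lambda$ for $j=0$, by (G3), and it grows by a factor of at most $3\Lambda$ per step. By (3.9),
$$\Phi(M)\pi x=\sum_aF_a(M)u_a,\qquad u_a=\sum_jc_ju_{ja},\tag{3.10}$$
with $u_a$ moderate and in the range of $Q$.

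Adding $\Phi(M)Q\tilde x$ to (3.10) proves the first assertion. For the second, differentiate (3.10) with respect to $x$ in the direction $y$, and denote this derivative by a dot. Neither $\pi$ nor $F_a$ depends on $x$. With $\Psi=\sum_a\dot c_aF_a$, we obtain
$$\Phi(M)y+\Psi(M)\tilde x=\sum_aF_a(M)\big(\dot u_a+c_aQy+\dot c_aQ\tilde x\big).$$
The vectors $\dot u_a$ lie in the range of $Q$, and both $\dot u_a$ and $\dot c_a$ are moderate by (G2). □

**LEMMA 3.6.** *Under the hypotheses of Proposition 3.2, a good point exists with $\Lambda=(2k/\delta)^{C_1}$, for an absolute constant $C_1$.*

*Proof.* The list $\mathcal F$ has $O(N^2)$ members. We claim that each has degree $N^{O(1)}$, with constants independent of $n$, $A$ and $\varepsilon$. Each map has a single scalar denominator, and $A$ and $\varepsilon$ enter only through coefficients. Starting from the $p_i$, the construction has a fixed number of stages of the following three kinds.

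* We form first derivatives, products of a fixed number of factors, quotients by scalars, and sums of $N^{O(1)}$ terms. These preserve a degree bound $N^{O(1)}$.
* We invert Gram matrices of order at most $N$. This gives the projectors, and it gives the $c_{lj}$ with $l\le\nu$ directly from the $\xi_j$. Cramer's rule preserves a degree bound $N^{O(1)}$.
* We run at most $N$ steps of a recurrence $f_{j+1}=Lf_j-\partial f_j$, where $L$ is a rational linear operator. This gives $F_j$, $E_j$, $\xi_j$, $u_{ja}$, and the $c_{lj}$ with $l>\nu$. Write $f_0$, $L$ and $w$ over a common denominator $h$, with $h$ and all numerators of degree at most $\Delta$. By induction, $f_j=g_j/h^{2j+1}$ with $\deg g_j\le(2j+1)\Delta$.

This proves the claim.

Now choose the six blocks of $\theta$ independently, with $v_1,v_2$ distributed as $b$, with $v_3,v_4$ distributed as $\tilde b$, and with $x,t$ standard Gaussian. Then (G1) has probability at least $\delta^4$.

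Apply Lemma 2.1 with $\tau=\delta^4/(36|\mathcal F|)$. For $C_1$ large enough, (G2) fails with probability at most $\delta^4/3$. Finally, $\mathbb E\|\tilde x\|^2\le4N$ and $\mathbb E\|t\|_F^2=(N+1)^2$, so for large $C_1$ (G3) also fails with probability at most $\delta^4/3$. □

*Proof of Proposition 3.2.* Fix a good point, and let $f=\Phi_1\Phi_2\Phi_3\Phi_4$. This polynomial has degree at most $4Nk=40k(k+1)$.

Let $y$ be a unit vector. By Lemma 3.5, $\Phi_1(A)y=y_1-\Psi(A)\tilde x$ and $\Phi_2(A)\tilde x=y_2$, where $y_i$ is of type $i$. Since polynomials in $A$ commute,
$$\Phi_2(A)\Phi_1(A)y=\Phi_2(A)y_1-\Psi(A)y_2.$$
The right side is a sum of $2(N+1)^2$ vectors $T_{1,a}T_{2,a'}Q_iu$, with $i\in\{1,2\}$ and $u$ moderate. In the same way, for a unit vector $y'$, the vector $\Phi_4(A^T)\Phi_3(A^T)y'$ is a sum of $2(N+1)^2$ vectors $(T_{3,a}T_{4,a'})^TQ_ju'$, with $j\in\{3,4\}$ and $u'$ moderate. The inner product of the two sums is $y'^Tf(A)y$. By Lemma 3.4, $\|f(A)\|$ is moderate.

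To pass to the Frobenius norm, note that by Lemma 3.3 each $\Phi_i(A)$ is the sum of a moderate multiple of $I$, a matrix of moderate Frobenius norm, and a matrix of rank at most $k+1$. Hence
$$f(A)=\gamma I+B+Z,\qquad\operatorname{rank}Z\le4(k+1),$$
with $|\gamma|$ and $\|B\|_F$ moderate. Then $\|Z\|$ is moderate, and so is $\|Z\|_F\le2\sqrt{k+1}\,\|Z\|$. Consequently there is an absolute constant $c$ such that $K=(N\Lambda)^c$ satisfies
$$K\ge27N\Lambda,\qquad|\gamma|\le K^{4N}/32,\qquad\|f(A)-\gamma I\|_F\le K^{4N}/32.$$

Choose $C_0$ so that $K\le(2k/\delta)^{C_0}$. If $K\varepsilon\ge1$, then (3.1) is trivial. Otherwise $9N\Lambda\varepsilon\le1/3$, and
$$|\Phi_i(0)|\ge\varepsilon^{-N}\Big(1-\sum_{d\ge1}(9N\Lambda\varepsilon)^d\Big)\ge\tfrac12\varepsilon^{-N}.$$
Therefore
$$|f(0)-\gamma|\ge\varepsilon^{-4N}/16-K^{4N}/32\ge\varepsilon^{-4N}/32.$$
The polynomial $(f-\gamma)/(f(0)-\gamma)$ belongs to $\mathcal P_{4Nk}$, and its value at $A$ has Frobenius norm at most $(K\varepsilon)^{4N}$. □

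## 4. Discussion and additional examples

We first show that the new condition is met, with high probability, whenever GMRES makes uniform progress. This covers the matrices treated in [4], [9], [18].

**PROPOSITION 4.1.** *Suppose that $\|r_{k_0}(A,v)\|\le\rho\|v\|$ for all $v$, with $\rho<1$. If $b,\tilde b$ are standard, then with probability at least $1-\delta$ we have $\omega_k\le1/2$ for some $k=O\big(k_0\log(2n/\delta)/(1-\rho)\big)$.*

*Proof.* The largest value of $\|r_{k_0}(A,v)\|$ over unit vectors is the same for $A$ and $A^T$ [6, Theorem 2.1]. By comparison with restarting, $jk_0$ steps multiply the residual norm by at most $\rho^j$ for either matrix. With probability at least $1-\delta$, $\|b\|^2+\|\tilde b\|^2\le2n/\delta$. Take $j=\lceil(C+2)\log(2n/\delta)/(1-\rho)\rceil$ and $k=\min\{jk_0,n\}$, and recall that $\omega_n=0$. □

For some structured matrices the second solve is not needed.

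**COROLLARY 4.2.** *If $A^T=UAU^T$ for an orthogonal $U$, then Theorem 3.1 holds with $\omega_k=(2k/\delta)^C\|r_k(A,b)\|$.*

*Proof.* Take $\tilde b=Ub$. The two residual norms are then equal. □

This applies to Toeplitz matrices, with $U$ the reversal permutation. It also applies to the saddle point matrices $\begin{bmatrix}H&B\\-B^T&0\end{bmatrix}$ with $H$ symmetric that are discussed in [18], with $U=\operatorname{diag}(I,-I)$.

We turn to sharpness. For diagonal $\Sigma_1,\Sigma_2$ and any $W$ of matching size, consider
$$A=\begin{bmatrix}\Sigma_1&\Sigma_1W-W\Sigma_2\\0&\Sigma_2\end{bmatrix},\qquad\text{so that}\qquad q(A)=\begin{bmatrix}q(\Sigma_1)&q(\Sigma_1)W-Wq(\Sigma_2)\\0&q(\Sigma_2)\end{bmatrix}\tag{4.1}$$
for every polynomial $q$.

**LEMMA 4.3.** *In (4.1), let $\Sigma_1,\Sigma_2$ be fixed and let $W$ depend on a parameter $\mu$. Suppose there is a fixed $x\neq0$ such that, for every $q$, the $a$th entry of $(q(\Sigma_1)W-Wq(\Sigma_2))x$ equals $\mu_a\ell_a(q)$. Here the $\ell_a$ are fixed linear functionals, and $\mu_a\to\infty$ as $\mu\to\infty$. Suppose also that a polynomial of degree at most $m$ annihilated by all the $\ell_a$ is constant. Then, for large $\mu$, some real $v\ne0$ satisfies $v^TA^jv=0$ for $j=1,\dots,m$.*

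*Proof.* Let $v$ have upper entries $y_a/\mu_a$ and lower block $x$. Then
$$v^Tq(A)v=x^Tq(\Sigma_2)x+\sum_ay_a\ell_a(q)+\sum_a\mu_a^{-2}y_a^2\,q(\Sigma_1)_{aa}.$$
Set this equal to zero for $q=z,\dots,z^m$. Without the last sum, this is a linear system for $y$ of full row rank, so it has a solution. By the implicit function theorem, a solution persists when the $\mu_a^{-2}$ are small. □

**THEOREM 4.4.** *Let $k\ge2$, $d=\lfloor k/2\rfloor$ and $\varepsilon,\delta\in(0,1)$. There is a real matrix $A$ of order $(k+3)d$, with positive eigenvalues, such that:*

1. *For standard $b,\tilde b$, both $\|r_k(A,b)\|$ and $\|r_k(A^T,\tilde b)\|$ are at most $\varepsilon$ with probability at least $1-\delta$.*
2. *GMRES stagnates for $kd-1$ steps for some real initial residual.*

*Proof.* Let $g(z)=\prod_{a=1}^k(1-z/a)$. Choose distinct reals $\lambda_1,\dots,\lambda_d$ so small that each equation $g(z)=\lambda_j$ has $k$ distinct positive roots. Let $\alpha_j\ne\beta_j$ be two of these roots. Let $A=A_1\oplus A_2$, where both summands have the form (4.1) with $\Sigma_2=\operatorname{diag}(\beta_j)$.

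* For $A_1$, the matrix $\Sigma_1$ lists all $kd$ roots. The entry of $W$ in the row of a root $\zeta$ and in column $j$ is $\mu$ if $g(\zeta)=\lambda_j$, and zero otherwise.
* For $A_2$, we take $\Sigma_1=\operatorname{diag}(\alpha_j)$. The nonzero entries of $W$ are $W_{jj}=\mu^3$ for all $j$ and $W_{j1}=\mu$ for $j\ge2$.

After a permutation, $A$ itself has the form (4.1). Apply Lemma 4.3 with $x$ equal to the vector of all ones for $A_1$ and to the first coordinate vector for $A_2$. The functionals are $q(\zeta)-q(\beta_j)$, for $g(\zeta)=\lambda_j$, and $q(\alpha_j)-q(\beta_1)$. If they all vanish, then $q$ takes a single value at $kd$ distinct points. This proves the second assertion for large $\mu$.

For the first assertion we use $p=g+h$, where $h$ is the interpolating polynomial with
$$h(0)=0,\qquad h(\beta_j)=0,\qquad h(\alpha_j)=\kappa_j .$$
There are $2d+1\le k+1$ conditions, so $p\in\mathcal P_k$. The off-diagonal block of $p(A_2)$ has entries $\mu^3\kappa_j$ in position $(j,j)$ and $\mu(\lambda_j-\lambda_1+\kappa_j)$ in position $(j,1)$ for $j\ge2$.

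Let $y$ be the part of $b$ on which this block acts. For the system with $A$, choose
$$\kappa_1=0,\qquad\kappa_j=-\mu^{-2}(\lambda_j-\lambda_1)\,y_1/y_j\quad(j\ge2).$$
Let $\tilde y$ be the part of $\tilde b$ on which the transposed block acts. For the system with $A^T$, choose
$$\kappa_1=-\mu^{-2}\sum_{j\ge2}(\lambda_j-\lambda_1)\,\tilde y_j/\tilde y_1,\qquad\kappa_j=0\quad(j\ge2).$$
Both choices are defined almost surely.

For fixed $b,\tilde b$ and $\mu\to\infty$, in both cases $h=O(\mu^{-2})$, and this block contributes $O(\mu^{-1})$ to the residual. The off-diagonal block of $p(A_1)$ is $O(\mu^{-1})$, because that of $g(A_1)$ vanishes. The diagonal entries of $p(A)$ are $\lambda_j+O(\mu^{-2})$. Hence, almost surely,
$$\limsup_{\mu\to\infty}\|r_k(A,b)\|\le\max_j|\lambda_j|\,\|b\|,$$
and likewise for $A^T$ and $\tilde b$. It remains to choose first the $\lambda_j$ small and then $\mu$ large. □

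Thus the restart length in Theorem 3.1 cannot be taken below $k\lfloor k/2\rfloor$, however small a threshold depending on $k$, $\delta$ and $n$ is imposed on the two residuals. The next two examples concern the other features of the condition.

**EXAMPLE 4.5.** The solve with $A^T$ cannot be omitted. Let $n\ge3$, and let $A^T$ have the form (4.1) with
$$\Sigma_1=\operatorname{diag}(1+j\lambda)_{j=1}^{n-1},\qquad\Sigma_2=[1],\qquad W=\mu(1,\dots,1)^T,\qquad\lambda>0.$$
Given a standard $b$, put
$$\sigma=\frac{\sum_{j<n}j^2b_j}{\sum_{j<n}jb_j},\qquad p(z)=\frac{(z-1)(z-1-\sigma\lambda)}{1+\sigma\lambda}\in\mathcal P_2.$$
The last entry of $p(A)b$ vanishes. The other entries are $O(\lambda^2)$ and do not depend on $\mu$. For small $\lambda$, therefore, $\|r_2(A,b)\|$ is as small as we wish, with probability as close to one as we wish, uniformly in $\mu$. Yet Lemma 4.3, with $\ell_j(q)=q(1+j\lambda)-q(1)$, shows that for large $\mu$ some initial residual stagnates for $n-1$ steps.

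**EXAMPLE 4.6.** A standard $b$ has norm about $\sqrt n$. For fixed $k$ and $\delta$, the condition $\omega_k<1$ therefore asks for relative residuals of order $n^{-1/2}$. This order cannot be relaxed. Let $A=S\oplus I$, where $S$ is the cyclic shift of order $m+1$ and $m=40k(k+1)$. The polynomial $1-z$ shows that both residual norms have mean square at most $2(m+1)$, for every $n>m+1$. The first coordinate vector, however, stagnates for $m$ steps.

Although a solve with $A$ alone does not control the worst right-hand side, it does control its own continuation.

**PROPOSITION 4.7.** *There is an absolute constant $C_2$ such that, for every real nonsingular $A$, every Gaussian vector $b$ and $0<\delta<1$, with probability at least $1-\delta$,*
$$\|r_{j+k}(A,b)\|\le(2k/\delta)^{C_2}\,\|r_k(A,b)\|\,\|r_j(A,b)\|\qquad\text{for all }j,k\ge1.$$

*Proof.* Write $r_k=p_k(A)b$, where $p_k\in\mathcal P_k$ is the GMRES polynomial. We may assume that $k$ is less than the degree of the minimal polynomial. Differentiating with respect to $b$ in the direction $r_j$ gives
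$$Dr_k[r_j]=\big(p_kp_j+Dp_k[r_j]\big)(A)\,b.$$
The polynomial in parentheses belongs to $\mathcal P_{j+k}$. Hence $\|r_{j+k}\|\le\|Dr_k\|_F\|r_j\|$. Now apply Lemma 2.1 to each $r_k$, with $\tau=\delta/(24k^2)$. □

Two questions remain open. One is the smallest admissible exponent $C$ in (1.1), which decides whether the condition can serve as a numerical test. The other is the best restart length when the solves with $A$ and $A^T$ need very different numbers of steps. Theorem 3.1 uses only the larger of the two.
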